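# Minimax Rates for Shared Dynamics in Personalized Federated Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much client-specific effects cost when a shared low-rank plus sparse transition matrix is estimated from many vector autoregressions. Fan, Zhang, Li and Wang (2026) bound this cost by the local estimation error times the fraction of clients that may deviate at a coordinate, under a compatibility condition on the client covariances. We show that the cost can be smaller by a power of the dimension. A polynomial-time estimator with one upload per client attains the smaller rate. It needs no covariance compatibility, no signal-strength condition and no frequency cap as input, and it tolerates any fixed deviating fraction below one half. For balanced clients and at least polylogarithmic frequencies, a minimax lower bound matches the rate within one logarithmic factor, and within constants in two explicit regimes. The average series length must exceed the dimension by logarithmic factors. We prove that the rate is unattainable when the series are much shorter than the dimension.

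*Keywords:* federated learning, mean-shift contamination, minimax rate, vector autoregression.

## 1 Introduction

Retail chains, banks and sensor networks record the same variables at many sites, and often cannot move the records to one place. Suppose that client $i\in\{1,\dots,N\}$ observes a $p$-dimensional process

$$y_{i,t}=A_iy_{i,t-1}+\epsilon_{i,t},\qquad A_i=B_*+S_{0,*}+S_{i,*}.\tag{1}$$

The rank-$r$, $\mu$-incoherent matrix $B_*$ and the $s_0$-sparse matrix $S_{0,*}$ are common to all clients. The departure $S_{i,*}$ has $s$ nonzero entries, and at most $m$ clients depart at any one coordinate.

Fan, Zhang, Li and Wang (2026) introduced this model and the PerFeCT-VAR estimator. Let $\mathcal E_G$ be the larger of the squared Frobenius errors for the two shared components. With $T$ transitions per client, their main theorem gives

$$\mathcal E_G\lesssim\frac{pr+s_0\log p}{NT}+\Big\{\frac mN(1+\Lambda^2)+\frac{s\log p}{T}\Big\}\frac{s\log p+\log N}{T},\tag{2}$$

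where $\Lambda$ measures the disagreement among the stationary covariances. The theorem requires $(m/N)(1+\Lambda^2)$ to be below a small constant.

This leaves two questions. The first is whether the second term of (2) is the true *price of personalization*. The second is whether the *compatibility condition* is needed, since identification requires only $m<N/2$.

The answer to both is no once $T\gtrsim(p+\log^2N)\log(pN)$. Write $D=pr+s_0\log(ep^2/s_0)$. For any fixed $\delta>0$ and all $m\le(1/2-\delta)N$, we obtain

$$\mathcal E_G\lesssim\frac D{NT}+\frac1{\ell T}\min\Big\{\frac{ms}N,\ \frac{\mu rs^2}p+\frac{s_0m^2}{N^2}\Big\},\tag{3}$$

where $\ell\ge1$ is an explicit logarithm. The first branch of the minimum already improves (2). The second can be far smaller. It reflects that a bias concentrated on few coordinates has little effect on an incoherent matrix, while a bias spread over many coordinates is small at each of them.

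For example, let $\mu,r,s,s_0$ be bounded, $N=p^2$ and $m=p^{3/2}$. Then (3) is the pooled rate $p/(NT)$, and (2) is larger by at least the order $\sqrt p\log p$. If $s_0=0$, (3) remains at the pooled rate for $m\asymp N$, where the gap is $p\log p$.

The paper makes three contributions.

1. **A faster shared rate without compatibility.** Theorem 1 covers exact and approximate diversity and unequal sample sizes. It also bounds the personalized error client by client.
2. **Estimation without a working cap.** The shared estimator adapts to the frequency, sparsity and $\ell_q$ budget of the departures. This removes the cap-selection problem that Fan et al. leave for future work.
3. **Lower bounds.** Theorem 2 shows that every term of the rate is needed. Proposition 1 shows that a sample-size condition of order $p$ cannot be dropped.

### 1.1 Related work

**Structured and multi-client VAR models.** Basu and Michailidis (2015) and Basu, Li and Michailidis (2019) treat a single structured series. Chen and Zhu (2026) study a shared low-rank matrix with client deviations, and their bounds involve the size of those deviations. The closest result is that of Fan et al. (2026), which Table 1 compares with ours.

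**Multitask and personalized learning.** For independent regressions with sparse heterogeneity, Xu and Bastani (2021) aggregate by trimmed means and Huang et al. (2025) by weighted medians. The latter bound the error at a coordinate through its deviation frequency, a principle we also use. Pal et al. (2024) combine a shared subspace with sparse personalization. Li and Li (2026) find minimax rates for the full collection of task coefficients, and Tian, Li and Avella Medina (2026) allow entire tasks to be corrupted. These papers do not treat the shared components of (1).

**Sources of the methods.** The logarithmic gain for a scalar location under mean shifts is due to Kotekal and Gao (2024), who build on Cai and Jin (2010). We use their ideas of estimating through characteristic functions and of matching characteristic functions in the lower bound. Refining a phase over increasing frequencies is familiar from phase estimation (Kitaev, 1995).

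Our local statistic combines predictable debiasing weights (Deshpande et al., 2018; Deshpande, Javanmard and Mehrabi, 2019) with the idea of fixing the accumulated information (Lai and Siegmund, 1983). The matrix step draws on alternating projections (Netrapalli et al., 2014), the Fantope relaxation (Vu et al., 2013) and spikiness constraints (Agarwal, Negahban and Wainwright, 2012). Adaptation uses the method of Lepski (1991). Proposition 1 perturbs the design covariance in the spirit of Cai and Guo (2017).

**Table 1.** End-to-end guarantees for balanced clients under exact diversity, with $\log N\le\sqrt p$. Here $\sigma_1,\sigma_r$ are the extreme nonzero singular values of $B_*$.

| | Fan et al. (2026) | This paper |
|---|---|---|
| Shared error | (2) | (3) |
| Frequency | $(m/N)(1+\Lambda^2)\le c$ | $m/N\le1/2-\delta$ |
| Covariance-adjusted incoherence | required | not required |
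| Conditions on $\sigma_r$ and $\sigma_1/\sigma_r$ | required | not required |
| Working cap | input | not used |
| Order of $T$ required | at least $p+\{rp+(s_0+s)\log(pN)\}/\sigma_r^2$ | $p\log(pN)$ |
| Minimax lower bound | none | Theorem 2 |

### 1.2 Notation and outline

We index matrix entries by $e\in[p]^2$, with $p\ge2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, $\|\cdot\|_{2,\infty}$ is the largest row norm, and $\|H\|_{(j)}$ is the Euclidean norm of the $j$ entries of $H$ largest in magnitude. We set $|x|^0=1\{x\ne0\}$, and $D=pr$ if $s_0=0$. Unless stated otherwise, $c$, $C$ and $\lesssim$ depend only on the constants $\phi_{\min},\phi_{\max},M,\delta$ below.

Section 2 states the assumptions, Section 3 defines the estimator, and Section 4 gives the bounds. All proofs are in the Supplementary Material.

## 2 Model and Structural Conditions

### 2.1 The federated VAR model

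Client $i$ observes (1) for $t=1,\dots,T_i$. Put $T_{\rm tot}=\sum_iT_i$, $\bar T=T_{\rm tot}/N$, $w_i=T_i/T_{\rm tot}$ and $G_*=B_*+S_{0,*}$.

**Assumption 1 (Sampling).** The trajectories are independent, stable and stationary, with independent $N(0,\Sigma_i)$ innovations and $\Sigma_i\succ0$. The stationary covariances satisfy $\phi_{\min}I\preceq\Gamma_i\preceq\phi_{\max}I$, where $\phi_{\min}>0$. The covariance of each stacked trajectory has operator norm at most $M$.

This is the sampling model of Fan et al. It implies $\Sigma_i\preceq\phi_{\max}I$ and imposes no relation among the $\Gamma_i$.

### 2.2 Personalization diversity

Fix $\delta\in(0,1/4]$ and let $s_{i,*}=|\operatorname{supp}S_{i,*}|$.

**Assumption 2 (Diversity).** For some $q\in[0,1]$,

$$\sum_iw_is_{i,*}\le s,\qquad\max_e\sum_iw_i|(S_{i,*})_e|^q\le\rho_q.$$

If $q=0$, then $\rho_0\le1/2-\delta$.

For balanced clients, a frequency bound $m$ corresponds to $\rho_0=m/N$. Set $h_0=0$ if $q=0$, and $h_0=(4\rho_q)^{1/q}$ otherwise. In both cases,

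$$\max_e\sum_iw_i1\{|(S_{i,*})_e|>h_0\}\le1/2-\delta.\tag{4}$$

### 2.3 Separation of the shared components

Let $r\ge1$, $\nu=\mu r/p$, and

$$\mathcal P=\{P:\ 0\preceq P\preceq I_p,\ \operatorname{tr}P\le r,\ \max_jP_{jj}\le\nu\}.$$

Let $\mathcal C$ be the set of matrices with at most $s_0\le p^2$ nonzero entries in total and at most $\gamma p$ in each row and column.

**Assumption 3 (Shared structure).** The orthogonal projections $P_U,P_V$ onto the column and row spaces of $B_*$ belong to $\mathcal P$. Moreover, $\|B_*\|_{\max}\le\alpha$, $S_{0,*}\in\mathcal C$ and $\gamma\mu r\le1/1600$.

The first condition holds for every $\mu$-incoherent matrix of rank $r$. One can always take $\alpha=\nu\|B_*\|_{\rm op}$, which is the spikiness radius in the initializer of Fan et al.

## 3 Federated Estimation

The shared estimator uses $\delta$ and the bounds in Assumptions 1 and 3. It does not use $q$, $\rho_q$ or $s$.

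### 3.1 Gaussian reports

Local least squares is biased in an autoregression, and averaging over clients does not remove that bias. Each client therefore sends reports that are nearly Gaussian with mean $A_i$.

Let $T_0=\lfloor\delta\bar T/2\rfloor$. Client $i$ uses a pilot block of $T_0$ transitions, followed by $n_i=(\lfloor T_i/T_0\rfloor-1)_+$ reporting blocks of the same length. Clients with $n_i=0$ send nothing. Put $n=\sum_in_i$.

Drop the client index and write $x_t=y_{t-1}$. From the pilot block compute the inverse $\Theta$ of $T_0^{-1}\sum_tx_tx_t^\top$, the least squares estimate $\tilde A$, and the mean squared residual $\hat\sigma_j^2$ of each coordinate $j$, truncated above at $\phi_{\max}$. Set $L=\lceil3\log_2(pN)\rceil$ and, for $1\le l\le L$,

$$\tau_l=\Big\lfloor\frac{T_0}4\Big(2^{-l}+\frac1L\Big)\Big\rfloor,\qquad v_l=\frac{32\phi_{\max}}{\phi_{\min}^2}\frac{4^{-l}}{\tau_l},\qquad v=\sum_{l=1}^Lv_l.$$

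A reporting block is processed in $L$ consecutive stages, starting from $E_0=I$. Stage $l$ assigns weights $z_t\in\mathbb R^p$ to $\tau_l+p$ times.

1. At each of the first $\tau_l$ times, take $z_t=E_{l-1}^\top\Theta x_t/\tau_l$ if this keeps the stage's running sum $\sum z_tz_t^\top\preceq v_lI$. Otherwise take $z_t=0$. Call the resulting sum $V_l$.
2. At the next $p$ times, use the columns of $(v_lI-V_l)^{1/2}$.
3. Set $E_l=E_{l-1}-\sum_tx_tz_t^\top$, summing over the stage.

Unused times have weight zero. Each $z_t$ is known at time $t-1$, and $\sum_tz_tz_t^\top=vI$ exactly. The block's report is

$$Z=\tilde A+\sum_t(y_t-\tilde Ax_t)z_t^\top+\Xi',$$

where $\Xi'$ is artificial noise with independent $N(0,v(2\phi_{\max}-\hat\sigma_j^2))$ entries in row $j$. This brings every noise variance close to $\sigma^2:=2\phi_{\max}v$.

### 3.2 Phase aggregation

Let $K=1\vee\lfloor\frac12\log n\rfloor$, $n_0=\lfloor(1-\delta)n/2\rfloor$ and $\theta_0=\arccos(\delta/4)<\pi/2$. Fix a compactly supported $C^2$ function $\psi:\mathbb C\to\mathbb R$ with $\psi(\bar\zeta)=-\psi(\zeta)$ and

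$$\psi(\zeta)=\operatorname{Arg}\zeta\quad\text{when }\delta/2\le|\zeta|\le2\text{ and }|\operatorname{Arg}\zeta|\le\theta_0+\pi/2.$$

For $k\in[K]$, put $\omega_j=\sqrt k\,(2\theta_0/\pi)^{J-j}$ for $j\in[J]$, where $J$ is the least integer giving $\omega_1\le\delta/2$. Given $z\in\mathbb R^n$, let $u_0$ be its mean after deleting the $n_0$ largest and $n_0$ smallest values. Define

$$\chi_j(z)=\frac{e^{\omega_j^2/2}}n\sum_{b=1}^ne^{\mathrm i\omega_jz_b},\qquad u_j=u_{j-1}+\frac{\psi\big(e^{-\mathrm i\omega_ju_{j-1}}\chi_j(z)\big)}{\omega_j},$$

and $f_k(z)=u_J$. From the reports $Z_1,\dots,Z_n$, the server forms

$$(Y_k)_e=\sigma f_k\big((Z_1)_e/\sigma,\dots,(Z_n)_e/\sigma\big).$$

A larger $k$ gives a smaller bias bound and a larger variance bound.

### 3.3 Fitting the shared components

Define the penalty

$$\mathcal J(H)=\min\{\|X\|_F^2+\|X'\|_F^2:\ H=XP^{1/2}+Q^{1/2}X',\ P,Q\in\mathcal P\}.$$

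Given $Y$, start from $B^{(0)}=0$. Repeat the following updates $\lceil\log_2(2+p^2\alpha^2T_{\rm tot})\rceil$ times:

$$\begin{aligned}
S^{(l)}&\in\arg\min_{S\in\mathcal C}\|Y-B^{(l-1)}-S\|_F,\\
\tilde B&\in\arg\min_{\|B\|_{\max}\le\alpha}\big\{\|Y-S^{(l)}-B\|_F^2+\tfrac1{100}\mathcal J(B-B^{(l-1)})\big\},\\
P&\in\arg\max_{P\in\mathcal P}\operatorname{tr}(\tilde BP\tilde B^\top),\qquad B^{(l)}=\tilde B\,\Pi.
\end{aligned}\tag{5}$$

Here $\Pi$ projects onto the eigenvectors of $P$ with eigenvalue at least $1/2$. The output is the last $S^{(l)}$ and the best rank-$r$ approximation of the last $B^{(l)}$.

The first update is a minimum-cost flow problem. The other two are semidefinite programs, because $\mathcal J(H)$ is the minimum of $\operatorname{tr}W+\operatorname{tr}W'$ subject to $H=H_1+H_2$, $P,Q\in\mathcal P$ and

$$\begin{pmatrix}W&H_1\\H_1^\top&P\end{pmatrix}\succeq0,\qquad\begin{pmatrix}Q&H_2\\H_2^\top&W'\end{pmatrix}\succeq0.$$

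We analyze exact solutions. Errors in the objective values enter the recursion of Lemma C.2 additively, so inverse-polynomial accuracy suffices.

### 3.4 The complete algorithm

Let $C_1$ be a sufficiently large constant and $R_k=C_1e^{C_1k}\sqrt{D/T_{\rm tot}}$.

**Algorithm 1.**

1. The clients upload their reports.
2. For each $k\in[K]$, the server applies (5) to $Y_k$ and obtains $(\hat B_k,\hat S_{0,k})$.
3. It selects the smallest $k$ such that
$$\|\hat B_k-\hat B_{k'}\|_F\vee\|\hat S_{0,k}-\hat S_{0,k'}\|_F\le4R_{k'}\quad\text{for all }k<k'\le K.$$
It calls this pair $(\hat B,\hat S_0)$ and broadcasts $\hat G=\hat B+\hat S_0$.
4. Given a fitting level $s_i\ge s_{i,*}\vee1$, client $i$ sets $\lambda_i^2=C_1(s_i\log p+\log N)/(s_iT_i)$ and computes
$$\hat S_i\in\arg\min_S\frac1{2T_i}\sum_t\|y_{i,t}-(\hat G+S)y_{i,t-1}\|_2^2+\lambda_i\|S\|_1,\qquad\hat A_i=\hat G+\hat S_i.$$

The total upload is $O(Np^2)$ numbers, the order of one round of the exact PerFeCT-VAR algorithm.

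## 4 Theoretical Analysis

### 4.1 Statistical accuracy

Let $\mathcal E_G=\|\hat B-B_*\|_F^2\vee\|\hat S_0-S_{0,*}\|_F^2$. The cost of personalization at resolution $h>0$ is

$$\Psi(h)=\min\Big\{s\rho_qh^{2-q},\ \ s_0\rho_q^2h^{2-2q}+\min(\nu s^2h^2,\ \alpha sh)\Big\}.$$

This function is nondecreasing, and $\Psi(ah)\le a^2\Psi(h)$ for $a\ge1$. Define

$$\kappa=T_{\rm tot}\Psi(\bar T^{-1/2})/D,\qquad\ell=\log\{e+(N\wedge\kappa)\}.$$

**Theorem 1 (Shared and personalized recovery).** Suppose Assumptions 1–3 hold and, for a sufficiently large $C$,

$$\bar T\ge C(p+\log^2N)\log(pN).\tag{6}$$

With probability at least $1-Ce^{-p}-C/(pN)$, Algorithm 1 satisfies

$$\mathcal E_G\lesssim\frac D{T_{\rm tot}}+\Psi\big((\ell\bar T)^{-1/2}\vee h_0\big).\tag{7}$$

On the same event, every client with $T_i\ge C(p+\log N)$ satisfies

$$\|\hat S_i-S_{i,*}\|_F^2\vee\|\hat A_i-A_i\|_F^2\lesssim\frac{s_i\log p+\log N}{T_i}+\mathcal E_G.\tag{8}$$

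Taking $q=0$ and $\rho_0=m/N$ gives the following.

**Corollary 1 (Balanced clients).** Under the conditions of Theorem 1, suppose $T_i=T$ and at most $m\le(1/2-\delta)N$ clients depart at each coordinate. Then (3) holds. In particular, $\mathcal E_G\lesssim D/(NT)$ if $ms\lesssim D$, or if both $N\mu rs^2\lesssim pD$ and $s_0m^2\lesssim ND$.

**Remark 1 (Approximate diversity).** Fix $q>0$ and take balanced clients, so that $\rho_q=m_{q,*}/N$ in the notation of Fan et al. For every working cap $m$, the personalization term in their shared bound is at least of order

$$\frac mN\Big\{\frac{s\log p}T+s\Big(\frac{m_{q,*}}m\Big)^{2/q}\Big\}\gtrsim s\rho_q\Big(\frac{\log p}T\Big)^{1-q/2}+s\rho_q^{2/q}.$$

The first branch of $\Psi$ bounds our term by $s\rho_q(\ell T)^{-(1-q/2)}+s(4\rho_q)^{2/q}$. Thus (7) is at least as good as their bound at its best cap, even before the second branch is used.

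**Remark 2 (Sample size).** Condition (6) concerns only the average series length. If $\log N\le\sqrt p$ and $\sigma_r^2\lesssim r/\log(pN)$, it follows, up to constants, from the end-to-end conditions of Fan et al. Otherwise it can be stronger by logarithmic factors. Their contraction theorem also covers $T\ll p$ if an accurate initializer is supplied. We claim no improvement when (6) fails.

### 4.2 Minimax lower bounds

Let $\mathfrak F$ be the class of balanced models satisfying Assumptions 1–3 with $(\phi_{\min},\phi_{\max},M)=(1/2,2,8)$. The infima below range over all estimators with access to the pooled raw data.

**Theorem 2 (Lower bound).** Fix $q\in[0,1)$, and let $c,C$ depend only on $q$. Put $h=\{T\log(pN)\}^{-1/2}$ and $\rho=\rho_qh^{-q}$. Suppose $p\ge C$, $\mu\ge16$, $\alpha=\nu\le1$, $s_0\le p\lfloor\gamma p\rfloor$, $1\le s\le\rho p^2$, and

$$T\ge C(p+s+\log^2N)\log(pN),\qquad NT\ge CD,\qquad C\log^{1+q}(pN)\le\rho N\le N/2.$$

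Then

$$\inf_{\hat B,\hat S_0}\ \sup_{\mathfrak F}\ \mathbb P\Big[\mathcal E_G\ge c\Big\{\frac D{NT}+\Psi(h)\Big\}\Big]\ge\frac14.$$

The bound persists if all $\Sigma_i=I$, fewer than $N/2$ clients depart at each coordinate, and $B_*$ has rank $r$ with nonzero singular values in $[1/4,1/2]$.

**Remark 3 (Sharpness).** In this setting $h_0\lesssim h$ for fixed $q$, so the upper and lower bounds differ by at most the order $\log(pN)/\ell$. They agree up to constants when $\kappa\lesssim1$, where the pooled term dominates. They also agree when $N\wedge\kappa\ge(pN)^a$ for a fixed $a>0$. In the latter regime the minimax rate is exactly $D/(NT)+\Psi(\{T\log(pN)\}^{-1/2})$, including the logarithm.

**Proposition 1 (Short series).** Let $p\ge C$, $N=\lfloor cp^2\rfloor$, $q=0$, $\rho_0=6/p$, $r=s=\alpha=1$, $\mu=p$ and $s_0=\gamma=0$, for suitable absolute constants $c,C$. There is an absolute $c'>0$ such that, for every $T\ge1$,

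$$\inf_{\hat B,\hat S_0}\ \sup_{\mathfrak F}\ \mathbb P(\mathcal E_G\ge c'/T^2)\ge1/4.$$

For these parameters the right side of (7) is $O(1/(pT))$. Hence no estimator satisfies (7) throughout Assumptions 1–3 when $T/p\to0$.

## 5 Conclusion and Discussion

When the average series is logarithmically longer than the dimension, covariance heterogeneity does not affect the worst-case rate for the shared dynamics beyond the logarithmic gap in Remark 3. The remaining cost of personalization is governed by how much unresolved bias the incoherent and sparse components can absorb. Open problems include removing the logarithms from (6) and closing that gap. The lower bound also leaves out $q=1$ and very small frequencies. The semidefinite steps are polynomial-time but costly, and we have not evaluated the method numerically.

## References

- Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.* 40.
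- Basu, S., Li, X. and Michailidis, G. (2019). Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Trans. Signal Process.* 67.
- Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.
- Chen, K. and Zhu, Q. (2026). Private federated learning for high-dimensional time series. arXiv:2604.07135.
- Deshpande, Y., Javanmard, A. and Mehrabi, M. (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.
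- Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Fan, Z., Zhang, X., Li, G. and Wang, D. (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.
- Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2025). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. *J. Amer. Statist. Assoc.* 120.
- Kitaev, A. Yu. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
- Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* 11.
- Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
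- Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.
- Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A. and Jain, P. (2014). Non-convex robust PCA. *NeurIPS*.
- Pal, S. et al. (2024). Sample-efficient personalization: modeling user parameters as low rank plus sparse components. *AISTATS*.
- Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.
- Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection. *NeurIPS*.
- Xu, K. and Bastani, H. (2021). Multitask learning and bandits via robust statistics. arXiv:2112.14233.

# Supplementary Material

Appendix A proves the main results from the lemmas in Appendices B and C.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

**Step 1: Reduction to Gaussian reports.** We have

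$$T_{\rm tot}/T_0\ge n\ge T_{\rm tot}/T_0-2N\ge(1-\delta)T_{\rm tot}/T_0.$$

Hence $2N\le n\lesssim N$ and $n_i/n\le w_i/(1-\delta)$. Since $(1/2-\delta)/(1-\delta)\le(1-\delta)/2$, (4) shows that at each entry at most $n_0$ reports come from clients whose departure exceeds $h_0$.

By Lemma B.2, at a cost of $C/(pN)$ in probability, we may prove (7) for the ideal reports $Z_b^\circ$, conditionally on pilot blocks satisfying part (iii) of that lemma. These reports are independent and Gaussian, with covariance operator norms at most $3\sigma^2/2$. Every entry variance, divided by $\sigma^2$, is within $\delta/(8K)$ of one. Also $\sigma^2\asymp1/\bar T$ and $\sigma^2/n\asymp1/T_{\rm tot}$.

**Step 2: Bias and fluctuation.** Write $Y_k=G_*+H_k+\Xi_k$, where $\Xi_k=Y_k-\mathbb EY_k$. Put $h_k=(k\bar T)^{-1/2}\vee h_0$. Lemma B.3 gives

$$|(H_k)_e|\lesssim\sum_iw_i\min\{|(S_{i,*})_e|,h_k\}.$$

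Since $\min(|x|,h)\le|x|^qh^{1-q}$,

$$\|H_k\|_1\lesssim sh_k,\qquad\|H_k\|_{\max}\lesssim\rho_qh_k^{1-q},\qquad\|H_k\|_F^2\lesssim s\rho_qh_k^{2-q}.\tag{9}$$

For fixed $X$ with $\|X\|_F=1$, Lemma B.3 and Cauchy–Schwarz show that $\langle X,Y_k\rangle$ is an $e^{Ck}/\sqrt n$-Lipschitz function of the reports. By Gaussian concentration, $\langle X,\Xi_k\rangle$ is sub-Gaussian with variance proxy $e^{Ck}/T_{\rm tot}$.

Apply this to nets of the rank-one unit matrices and of the $2s_0$-sparse unit matrices. With probability at least $1-2e^{-kp}$,

$$r\|\Xi_k\|_{\rm op}^2+\|\Xi_k\|_{(2s_0)}^2\le e^{Ck}D/T_{\rm tot}.\tag{10}$$

The failure probabilities sum over $k$ to at most $Ce^{-p}$.

**Step 3: Shared components.** Apply Lemma C.2 with $E=H_k+\Xi_k$, once with $E_2=0$ and once with $E_2=H_k$. By Lemma C.1, the noise contributes the order in (10), and the bias contributes at most a constant times

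$$\min\{\|H_k\|_F^2,\ s_0\|H_k\|_{\max}^2\}+\min\{\|H_k\|_F^2,\ \nu\|H_k\|_1^2,\ \alpha\|H_k\|_1\}.$$

By (9), this is $O(\Psi(h_k))$. The optimization error is $O(1/T_{\rm tot})$, because $\|B_*\|_F\le p\alpha$. Thus, for $C_1$ large, both Frobenius errors of the $k$th pair are at most $R_k+\beta_k$, where $\beta_k=C\Psi(h_k)^{1/2}$ is nonincreasing in $k$.

**Step 4: Selection of $k$.** Let $k^\circ$ be the first index with $\beta_k\le R_k$, or $K$ if there is none. The triangle inequality shows that $k^\circ$ passes the selection test. The selected index is therefore at most $k^\circ$, and

$$\mathcal E_G^{1/2}\le5R_{k^\circ}+\beta_{k^\circ}\lesssim\min_{k\le K}(R_k+\beta_k).$$

For $k>k^\circ$, the last inequality uses $\beta_{k^\circ}\le R_{k^\circ}\le R_k$. For $k<k^\circ$, it uses $R_{k^\circ}=e^{C_1}R_{k^\circ-1}\le e^{C_1}\beta_k$.

Take $k=1\vee\lfloor c\ell\rfloor$ with $c$ small. Then $k\le K$, $k\asymp\ell$, and

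$$R_k^2\lesssim\frac{e^{\ell/2}D}{T_{\rm tot}}\lesssim\frac{e+\kappa}\ell\cdot\frac D{T_{\rm tot}}\lesssim\frac D{T_{\rm tot}}+\frac{\Psi(\bar T^{-1/2})}\ell.$$

The scaling property of $\Psi$ gives $\Psi(\bar T^{-1/2})/\ell\le\Psi((\ell\bar T)^{-1/2})$ and $\beta_k^2\lesssim\Psi((\ell\bar T)^{-1/2}\vee h_0)$. This proves (7).

**Step 5: Personalized components.** Apply Lemma B.1 to the whole trajectory of each eligible client, with $u=3\log(pN)$. Except with probability $C/(pN)$, all of them satisfy

$$\tfrac12\phi_{\min}I\preceq\hat\Gamma\preceq2\phi_{\max}I,\qquad\|W\|_{(s_i)}\le\lambda_i\sqrt{s_i}.$$

Entries of $W$ outside its $s_i$ largest are then at most $\lambda_i$ in magnitude. With $\Delta=\hat S_i-S_{i,*}$, it follows that $\langle W,\Delta\rangle\le\lambda_i\sqrt{s_i}\|\Delta\|_F+\lambda_i\|\Delta\|_1$. Also $\|S_{i,*}\|_1-\|\hat S_i\|_1\le2\sqrt{s_i}\|\Delta\|_F-\|\Delta\|_1$.

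Put $\Delta_G=\hat G-G_*$. Optimality of $\hat S_i$ gives

$$\|(\Delta+\Delta_G)\hat\Gamma^{1/2}\|_F^2\le\|\Delta_G\hat\Gamma^{1/2}\|_F^2+6\lambda_i\sqrt{s_i}\|\Delta\|_F.$$

Hence $\|\Delta\|_F^2\lesssim s_i\lambda_i^2+\|\Delta_G\|_F^2$, whatever the value of $\hat G$. This proves (8). ∎

### A.2 Proof of Theorem 2

We use two standard testing bounds. Le Cam's inequality says that the average error of a test between two laws is at least $(1-\mathrm{TV})/2$. Fano's inequality implies that the average error among $\mathcal M\ge16$ laws is at least $1/2$ if each has Kullback–Leibler divergence at most $(\log\mathcal M)/4$ from a common law. Symbols introduced in this proof are local to it.

**Step 1: Reduction to a sequence model.** Let $d=\lfloor p/2\rfloor$ and $\Sigma_i=I$. Support all components on rows $1,\dots,d$ and columns $d+1,\dots,2d$, and identify them with this block. Then $A_i^2=0$, so $y_{i,t}=\epsilon_{i,t}+A_i\epsilon_{i,t-1}$. Assumption 1 holds whenever $\|A_i\|_{\rm op}\le1$.

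The trajectory is a function of a standard Gaussian $d\times(T+1)$ design $X_i$, the responses $A_iX_i$ plus standard Gaussian noise, and independent parameter-free variables. With probability at least $0.99$, all $\|X_i\|_{\rm op}^2\le4T$.

On this event the responses can be simulated from

$$Z_i=A_i+\sigma\Xi_i,\qquad\sigma^2=1/(4T),$$

where the $\Xi_i$ have independent standard normal entries. Indeed, one adds rows with covariance $I-\sigma^2X_i^\top X_i$ to $Z_iX_i$. It therefore suffices to prove the lower bounds in this sequence model with probability $0.3$.

**Step 2: Incoherent matrices and sparse patterns.** Let $d'=\lfloor p/4\rfloor$. Choose two disjoint groups of $d'$ rows and two disjoint groups of $d'$ columns. Since $\mu\ge16$ and $\nu\le1$, we have $\lfloor d'/r\rfloor\ge1/\nu$.

Let $V$ consist of $r$ normalized indicators of disjoint sets of size $\lfloor d'/r\rfloor$ in the first column group. Let the first column of $U$ be the normalized indicator of a set $\mathcal I$ of $a$ rows in the first row group, where $1/\nu\le a\le d'$. Its other $r-1$ columns are built like $V$ in the second row group.

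For $X\in\mathbb R^{d\times r}$ supported on the second column group, put

$$B(X)=U(V/4+X)^\top,\qquad\text{where }\|X\|_F\le1/4,\quad\|X\|_{2,\infty}^2\le\nu/16.\tag{11}$$

Since $(V/4+X)^\top(V/4+X)=I/16+X^\top X$, the matrix $B(X)$ has rank $r$, singular values in $[1/4,1/2]$, and projections $P_U,P_V\in\mathcal P$. In particular, $\|B(X)\|_{\max}\le\nu$.

If $s_0\ge1$, put $k_0=1\vee\lfloor s_0/p\rfloor\le\gamma p$ and $b=s_0\wedge\lfloor d/k_0\rfloor$. A *pattern* is a $k_0\times k_0$ array of $b\times b$ permutation matrices. It belongs to $\mathcal C$ and has $s'=k_0^2b\asymp s_0$ nonzero entries.

**Step 3: The pooled term.** Set all $S_{i,*}=0$. First take $S_{0,*}=0$, and give $X$ the entries $\pm c(NT)^{-1/2}$ on its $d'$ permitted rows. Condition (11) holds because $NT\ge CD$. The Varshamov–Gilbert bound supplies $e^{d'r/8}$ sign choices at mutual Hamming distance at least $d'r/4$. Each has divergence $2c^2d'r$ from $X=0$. Fano's inequality gives the order $pr/(NT)$.

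Next take $B_*=B(0)$ and suppose $b\ge30$. Viewed as words in $[b]^{s'}$, the patterns number at least $(b/e)^{s'}$. A Hamming ball of radius $s'/4$ contains at most $2^{s'}b^{s'/4}$ words. So there are at least $b^{s'/4}$ patterns at mutual distance at least $s'/4$.

Let $S_{0,*}$ be such a pattern times $c\{\log b/(NT)\}^{1/2}$. Then $\|S_{0,*}\|_F\le1/4$, and the divergence from $S_{0,*}=0$ is $2c^2s'\log b$. Fano's inequality gives the order $s_0\log b/(NT)$.

If $s_0\le d$, then $b=s_0$ and $s_0\log(ep^2/s_0)\le s_0\log b+Cp$. If $s_0>d$, then $b\asymp p^2/s_0$ and $b\ge30$, since $\gamma\le1/1600$. If $b<30$, then $D\asymp pr$. In all cases we obtain the order $D/(NT)$.

**Step 4: Two nearly indistinguishable mixtures.** Let $\omega^2=C_2\log(pN)$ for a large constant $C_2$, so that $\sigma/\omega\asymp h$ and $\sigma/\omega\le h$. For $0<\eta\le1$, put $\theta=\eta/\omega$ and $x_j=(2j+1)\pi/(2\omega)$, $j\ge0$.

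Expanding in the orthogonal basis $\{\sin(x_jt)\}$ of $L^2(0,\omega)$ gives

$$\sin(\theta t)=\sum_{j\ge0}c_j\sin(x_jt)\quad(|t|\le\omega),\qquad|c_j|=\frac{2\theta\cos\eta}{\omega(x_j^2-\theta^2)}\le\frac{2\eta}{(2j+1)^2}.$$

Let $\mathsf m_+$ place mass $1$ at $\theta$ and mass $|c_j|$ at $-\operatorname{sign}(c_j)x_j$, and let $\mathsf m_-$ be its reflection. The signed measure $\mathsf m=\mathsf m_+-\mathsf m_-$ has bounded total mass, and its Fourier transform vanishes on $[-\omega,\omega]$.

Define probability measures $\pi_\pm(dx)=e^{-x^2/2}\mathsf m_\pm(dx)/\mathcal Z$, where $\mathcal Z\ge1/2$. After convolution with $N(0,1)$, their densities differ at $z$ by

$$\frac{e^{-z^2/4}}{\mathcal Z\sqrt{2\pi}}\int e^{-(x-z/2)^2}\,\mathsf m(dx).$$

Since $e^{-y^2}=\mathbb Ee^{\mathrm ity}$ for $t\sim N(0,2)$, the integral is at most $C\,\mathbb P(|t|>\omega)\le Ce^{-\omega^2/4}$ in magnitude. The convolutions are therefore within $Ce^{-\omega^2/4}$ in total variation.

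The bound on $c_j$ also gives, under $\pi_+$,

$$\mathbb P(x\ne\theta)\le5\eta,\qquad\mathbb E|x-\theta|^q\le C\eta\omega^{-q},\qquad\mathbb P(|x|>\omega)\le5e^{-\omega^2/2}.\tag{12}$$

The middle inequality uses $q<1$.

Now take a set of entries $\Omega$, and suppose

$$\eta\le c_0\rho,\qquad\eta|\Omega|\le3c_0s,\tag{13}$$

where $c_0$ is small. Consider the shared matrices $B(0)\pm\sigma\theta1_\Omega$. Draw $x_{i,e}\sim\pi_\pm$ independently and set $(S_{i,*})_e=\sigma(x_{i,e}\mp\theta)$ for $e\in\Omega$. The two laws of the data are within $CNp^2e^{-\omega^2/4}\le0.1$ in total variation.

By (12) and (13), the following hold together with prior probability at least $0.9$.

- All $|x_{i,e}|\le\omega$, by a union bound.
- The average sparsity is at most $s$, by Markov's inequality.
- Each sum $\sum_i|(S_{i,*})_e|^q$ is at most $N\rho_q$. Its mean is at most $N\rho_q/6$, and its terms, restricted to $|x_{i,e}|\le\omega$, are at most $(2\sigma\omega)^q\lesssim\{h\log(pN)\}^q$. Chernoff's bound gives failure probability $\exp\{-cN\rho/\log^q(pN)\}\le(pN)^{-3}$ per entry.
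- Fewer than $N/2$ clients depart at each entry, and all $s_{i,*}\le s+C\log(pN)$, again by Chernoff's bound.

On this event, $\|S_{i,*}\|_F^2\le4\sigma^2\omega^2s_{i,*}\le1/16$. Also $|\Omega|(\sigma\theta)^2\le3c_0^2sh^2\le1/16$, so $\|A_i\|_{\rm op}\le1$.

Suppose $\pm\sigma\theta1_\Omega$ can be assigned to one shared component within Assumption 3. Le Cam's inequality then gives a squared error of order $|\Omega|\eta^2h^2$ with probability at least $0.45-0.1>0.3$.

**Step 5: The personalization term.** For the sparse component, take $\eta=c_0\rho$, and let $\Omega$ consist of $s'\wedge\lceil s/\rho\rceil$ entries of a pattern. Then (13) holds, and we obtain the order

$$\min(s\rho h^2,\ s_0\rho^2h^2).\tag{14}$$

For the low-rank component, put $\eta_1=\min(\rho,\nu s,\nu/h)$, $\eta=c_0\eta_1$ and $K_0=(s/\eta_1)\wedge d'^2$. Because $s\le T\wedge p^2$, we have $sh\le p$. Thus $1/\nu\le s/\eta_1\le p^2$ and $K_0\asymp s/\eta_1$.

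Take $a=\lceil\nu^{-1}\vee(K_0/d')\rceil\le d'$. Let $\Omega$ be the product of $\mathcal I$ with $\lceil K_0/a\rceil\le d'$ columns of the second group. Then $K_0\le|\Omega|\le3K_0$, so (13) holds.

The shared matrices equal $B(\pm X)$, where the first column of $X$ is $\sigma\theta\sqrt a$ on the chosen indices and all other entries vanish. We have $\|X\|_F^2=|\Omega|(\sigma\theta)^2\le1/16$ and

$$\|X\|_{2,\infty}^2\le a(c_0\eta_1h)^2\le2c_0^2\max(\nu,\ sh^2/d')\le\nu/16.$$

So (11) holds, and we obtain the order

$$s\eta_1h^2=\min(s\rho h^2,\ \nu s^2h^2,\ \nu sh).\tag{15}$$

The sum of (14) and (15) is at least $\Psi(h)$. Taking the largest of the bounds in Steps 3 and 5 completes the proof. ∎

### A.3 Proof of Proposition 1

Let $d=\lfloor(p-1)/2\rfloor$ and $a^2=1/\{4(T+2)\}$. Let $P_0$ be the standard Gaussian law of $(w,x,x')\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. For a unit vector $v$ and $j\in[d]$, define $P_{v,j}$ by replacing $x'_j$ with $a(w+v^\top x)+\sqrt{1-2a^2}\,x'_j$. Under this law,

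$$\mathbb E(w\mid x,x')=-\frac{a^2}{1-a^2}v^\top x+\frac a{1-a^2}x'_j.$$

Client $i$ draws $j_i$ uniformly and has independent triples $(w_t,x_{t-1},x'_{t-1})\sim P_{v,j_i}$. The vector $y_t=(w_t,x_t,x'_t)$, padded with a white-noise coordinate if needed, is a Gaussian VAR. It has $A_i^2=0$, $\|A_i\|_{\rm op}\le1$, and stationary covariance eigenvalues in $[1-a,1+a]$.

The first regression term defines a shared rank-one matrix, and the second a single personalized entry. By Chernoff's bound, with probability at least $0.9$ no index is drawn more than $2N/d\le6N/p$ times. The model then belongs to $\mathfrak F$.

A trajectory is a function of $T+2$ triples and the padding. Given $(w,x)$, the likelihood ratios $dP_{v,j}/dP_0$ are independent across $j$ under $P_0$, with mean one. Each has second moment $(1-2a^2)^{-1}$. The chi-squared divergence of one client's mixture from $P_0^{\otimes(T+2)}$ is therefore

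$$d^{-1}\{(1-2a^2)^{-(T+2)}-1\}\le1/d.$$

The total Kullback–Leibler divergence is at most $N/d\le3cp$. There are $e^{d/8}$ unit vectors at mutual distance at least $1$. For $c$ small, Fano's inequality gives a squared error of order $a^4\asymp T^{-2}$ with probability at least $0.5-0.1$. ∎

## B Auxiliary Stochastic Results

### B.1 Covariance and score bounds

**Lemma B.1.** For one client and $\tau$ consecutive times, let $\hat\Gamma=\tau^{-1}\sum x_tx_t^\top$ and $W=\tau^{-1}\sum\epsilon_tx_t^\top$. Fix $u\ge1$ and an integer $j\ge1$. With probability at least $1-Ce^{-u}$,

$$\|\hat\Gamma-\Gamma\|_{\rm op}\lesssim\sqrt{(p+u)/\tau}+(p+u)/\tau,$$

and, if $\tau\ge C(p+u)$,

$$\|W\|_{\rm op}^2\lesssim(p+u)/\tau,\qquad\|W\|_{(j)}^2\lesssim(j\log p+u)/\tau.$$

*Proof.* The argument is standard; see Basu and Michailidis (2015). For a unit vector $a$, the Gaussian vector $(a^\top x_t)_t$ has covariance norm at most $M$. The Hanson–Wright inequality and a $1/4$-net give the first bound.

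For $\|H\|_F=1$, successive conditioning shows that

$$\mathbb E\exp\Big\{\lambda\tau\langle H,W\rangle-\frac{\lambda^2}2\sum_tx_t^\top H^\top\Sigma Hx_t\Big\}=1.$$

Hence $\mathbb P(\langle H,W\rangle>z,\ \|\hat\Gamma\|_{\rm op}\le2\phi_{\max})\le\exp\{-\tau z^2/(4\phi_{\max}^2)\}$. Nets of rank-one and of $j$-sparse unit matrices give the other bounds. ∎

### B.2 Distribution of the reports

**Lemma B.2.** Under Assumption 1 and (6), the stages fit in their blocks and $v\asymp1/\bar T$. There are matrices $Z_1^\circ,\dots,Z_n^\circ$ with the following properties.

(i) The laws of $(Z_b)_b$ and $(Z_b^\circ)_b$ are within $C/(pN)$ in total variation.

(ii) Given the pilot blocks, the $Z_b^\circ$ are independent. For a report of client $i$, the columns of $Z_b^\circ-A_i$ are independent centered Gaussians with covariance $v\{\Sigma_i+\operatorname{diag}_j(2\phi_{\max}-\hat\sigma_j^2)\}$.

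(iii) With probability at least $1-C/(pN)$, $K|\hat\sigma_j^2-(\Sigma_i)_{jj}|\le\delta\phi_{\max}/4$ for all reporting clients and all $j$.

*Proof.* Put $u=3\log(pN)$. By (6), $T_0/L$ exceeds a large multiple of $p+u$. Thus $\sum_l(\tau_l+p)\le T_0$ and $\tau_l\ge2^{-l}T_0/4$, which gives $v\asymp1/T_0$. Each $\tau_l$ also exceeds a large multiple of $p+u$.

Since $\sum_tx_tz_t^\top=I-E_L$, each report satisfies

$$Z=Z^\circ+(\tilde A-A)E_L,\qquad Z^\circ:=A+\sum_t\epsilon_tz_t^\top+\Xi'.$$

**Step 1: Exact normality.** Fix one matrix $H_b$ for each reporting block of a client. Given the past, $\epsilon_t^\top H_bz_t$ is centered Gaussian with variance $z_t^\top H_b^\top\Sigma H_bz_t$. These variances sum to the constant $\mathcal V=v\sum_b\operatorname{tr}(H_b^\top\Sigma H_b)$.

The associated complex exponential martingale is therefore bounded. It gives

$$\mathbb E\Big[\exp\Big(\mathrm i\sum_b\sum_{t\in\text{block }b}\epsilon_t^\top H_bz_t\Big)\,\Big|\,\text{pilot}\Big]=e^{-\mathcal V/2}.$$

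Together with independence of the clients and of the artificial noise, this proves (ii).

**Step 2: The remainder.** By Lemma B.1 and a union bound, the following hold except with probability $C/(pN)$.

- On every pilot block and on the first part of every stage, $\|\hat\Gamma-\Gamma\|_{\rm op}\le\phi_{\min}/16$.
- The matrix $X$ of the last $p$ regressors of every stage has $\|X\|_{\rm op}^2\lesssim p+u$.
- Every pilot has $\|W\|_{\rm op}^2\lesssim(p+u)/T_0$.

In particular, $\|\Theta\|_{\rm op}\le2/\phi_{\min}$. We show by induction that $\|E_l\|_{\rm op}\le2^{-l}$.

Let $\hat\Gamma_l$ be the sample covariance of the first part of stage $l$. The candidate weights have total Gram matrix $E_{l-1}^\top\Theta\hat\Gamma_l\Theta E_{l-1}/\tau_l\preceq v_lI$, so all are accepted. Consequently,

$$E_l=(I-\hat\Gamma_l\Theta)E_{l-1}-X(v_lI-V_l)^{1/2}.$$

Since $\|I-\hat\Gamma_l\Theta\|_{\rm op}\le1/4$,

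$$\|E_l\|_{\rm op}\le2^{-l-1}+C2^{-l}\sqrt{(p+u)/\tau_l}\le2^{-l}.$$

Also $\|\tilde A-A\|_F^2=\|W\Theta\|_F^2\lesssim p(p+u)/T_0$.

Given all trajectories, $(Z_b)_b$ and $(Z_b^\circ)_b$ are Gaussian with a common covariance at least $v\phi_{\max}I$. On the event above, their conditional total variation distance is at most $C2^{-L}\sqrt{np(p+u)}\le C/(pN)$. This proves (i).

**Step 3: The variances.** Before truncation, $\hat\sigma_j^2=T_0^{-1}\sum_t\epsilon_{t,j}^2-(W\Theta W^\top)_{jj}$. Truncation cannot increase the error. Chi-squared concentration and Step 2 bound all errors by $C\{\sqrt{u/T_0}+(p+u)/T_0\}$ with the stated probability. By (6), this is an arbitrarily small multiple of $1/\log(eN)$. Since $K\lesssim\log(eN)$, (iii) follows. ∎

### B.3 Bias and smoothness of phase aggregation

**Lemma B.3.** For $k\le K$, the map $f_k$ is $e^{Ck}/\sqrt n$-Lipschitz. Suppose $z_b=g+a_b+\xi_b$, where the $\xi_b\sim N(0,\varsigma_b^2)$ are independent and $K|\varsigma_b^2-1|\le\delta/8$. If at most $n_0$ of the fixed numbers $|a_b|$ exceed $\bar a$, then

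$$|\mathbb Ef_k(z)-g|\lesssim\beta:=\frac1n\sum_b\min\{|a_b|,\ k^{-1/2}\vee\bar a\}.$$

*Proof.* **Step 1: Smoothness.** Sorting is a Euclidean contraction, so $u_0$ is $(\delta n)^{-1/2}$-Lipschitz. Moreover, $|\chi_j|\le e^{\omega_j^2/2}$, and $\chi_j$ is $\omega_je^{\omega_j^2/2}/\sqrt n$-Lipschitz. Thus

$$\operatorname{Lip}(u_j)\le Ce^{\omega_j^2/2}\{\operatorname{Lip}(u_{j-1})+n^{-1/2}\}.$$

The first claim follows from $J+\sum_j\omega_j^2\lesssim k$.

**Step 2: Tracking the phase.** The map $f_k$ is odd and translation equivariant, so assume $g=0$. We may take $\bar a$ to be the $(n_0+1)$th largest $|a_b|$, since this can only decrease $\beta$. Then $\beta\ge\bar a/4$. Put $\omega=\omega_J=\sqrt k$.

Among the $n_0+l$ largest $z_b$, at least $l$ have $|a_b|\le\bar a$. So the $(n_0+l)$th largest $z_b$ is at most $\bar a$ plus the $l$th largest $|\xi_b|$. Summing over $l$ and arguing symmetrically gives the first inequality in

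$$|u_0|\le\bar a+\frac1{\delta n}\sum_b|\xi_b|,\qquad|u_J-u_{j-1}|\le C/\omega_j.\tag{16}$$

The second holds because $\psi$ is bounded and the frequencies grow geometrically. As $\omega_1\asymp1$, we get $(\mathbb Ef_k(z)^2)^{1/2}\le\bar a+C$.

Let $\mathcal G$ be the event that $\sum_b\xi_b^2\le4n$ and that $|\chi_j-\mathbb E\chi_j|\le\delta/8$ for all $j$, at both inputs $z$ and $\xi$. Since $e^k\le e\sqrt n$, Hoeffding's inequality and chi-squared concentration give $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt n}$.

We have $\mathbb E\chi_j(z)=n^{-1}\sum_be^{\omega_j^2(1-\varsigma_b^2)/2}e^{\mathrm i\omega_ja_b}$, and each real factor is within $\delta/8$ of one. If $\omega_j\bar a\le\delta/4$, then

$$\operatorname{Re}\mathbb E\chi_j(z)\ge\frac{1+\delta}2\Big(1-\frac\delta4\Big)-\frac{1-\delta}2-\frac\delta8\ge\frac{5\delta}8.$$

On $\mathcal G$, such an index has $\operatorname{Re}\chi_j\ge\delta/2$ and $|\chi_j|\le2$, hence $|\operatorname{Arg}\chi_j|\le\theta_0$.

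If also $|\omega_ju_{j-1}|\le\pi/2$, the definition of $\psi$ gives $u_j=\operatorname{Arg}\chi_j/\omega_j$. For $j<J$, this implies $|\omega_{j+1}u_j|\le\pi/2$. The induction starts because (16) gives $|\omega_1u_0|\le\delta/4+1$ when $\omega_1\bar a\le\delta/4$. Therefore, on $\mathcal G$,

$$u_j=\psi(\chi_j)/\omega_j\quad\text{whenever }\omega_j\bar a\le\delta/4.\tag{17}$$

**Step 3: The case $\omega\bar a>\delta/4$.** Let $j$ be the first index with $\omega_j\bar a>\delta/4$. On $\mathcal G$, we have $|u_{j-1}|\lesssim\bar a$, by (17) if $j>1$ and by (16) if $j=1$. Then (16) gives $|f_k(z)|\lesssim\bar a$.

The complement of $\mathcal G$ contributes at most $(\bar a+C)\mathbb P(\mathcal G^c)^{1/2}\lesssim\bar a$, because $\bar a\gtrsim K^{-1/2}$. Since $\bar a\le4\beta$, the claim follows.

**Step 4: The case $\omega\bar a\le\delta/4$.** Now $\beta=n^{-1}\sum_b\min(|a_b|,1/\omega)$. Let $F=\psi(\chi_J)/\omega$. By symmetry $\mathbb Ef_k(\xi)=0$, so (17), applied to both inputs, gives

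$$\mathbb Ef_k(z)=\mathbb E\{F(z)-F(\xi)\}+\mathbb E\big[\{(f_k-F)(z)-(f_k-F)(\xi)\}1_{\mathcal G^c}\big].$$

Consider the second term. If all $|a_b|\le1/\omega$, then $\|a\|_2\le n\beta$, and the Lipschitz bounds make this term at most $e^{Ck}\sqrt n\,\beta\,\mathbb P(\mathcal G^c)\lesssim\beta$. Otherwise $\beta\ge1/(n\omega)$, and Cauchy–Schwarz bounds it by $C\mathbb P(\mathcal G^c)^{1/2}\lesssim\beta$.

For the first term, put $\zeta=\chi_J(z)-\chi_J(\xi)$. Using $|e^{\mathrm ix}-1|\le\min(|x|,2)$,

$$|\zeta|\le2e^{k/2}\omega\beta,\qquad|\mathbb E\zeta|\le4\omega\beta.$$

Identify $\mathbb C$ with $\mathbb R^2$. Then $\omega\{F(z)-F(\xi)\}=\langle Q,\zeta\rangle$, where $Q=\int_0^1\nabla\psi(\chi_J(\xi)+x\zeta)\,dx$.

Let $Q_0$ be the same integral with $\chi_J(\xi)$ and $\zeta$ replaced by their means. As $\nabla\psi$ is bounded and Lipschitz, $|Q_0|\le C$ and $\mathbb E|Q-Q_0|\le Ce^{k/2}/\sqrt n$. Thus

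$$|\mathbb E\{F(z)-F(\xi)\}|\le C\beta(1+e^k/\sqrt n)\lesssim\beta.\qquad∎$$

## C Auxiliary Deterministic Results

Define the norm

$$\|E\|_\sharp=\max_{P,Q\in\mathcal P}\big(\|EP^{1/2}\|_F^2+\|Q^{1/2}E\|_F^2\big)^{1/2},$$

and put $g=\gamma\mu r$.

**Lemma C.1.** Under Assumption 3, the following hold.

(i) $|\langle E,H\rangle|\le\|E\|_\sharp\,\mathcal J(H)^{1/2}$.

(ii) $\|E\|_\sharp^2\le2\min\{\|E\|_F^2,\ r\|E\|_{\rm op}^2,\ \nu\|E\|_1^2\}$.

(iii) If $E$ is a difference of two members of $\mathcal C$, then $\|E\|_\sharp^2\le4g\|E\|_F^2$.

(iv) Every iterate of (5) satisfies $\mathcal J(B^{(l)}-B_*)\le2\|B^{(l)}-B_*\|_F^2$.

*Proof.* Part (i) is Cauchy–Schwarz. The first two bounds in (ii) use $P\preceq I$ and $\operatorname{tr}P\le r$. Every entry of $P\in\mathcal P$ has magnitude at most $\nu$, so $\|EP^{1/2}\|_F^2\le\nu\sum_j\|E_{j\cdot}\|_1^2$, and likewise for columns. This gives the third bound. It also gives (iii), where each row and column has at most $2\gamma p$ nonzero entries.

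For (iv), let $\Delta=B^{(l)}-B_*$. Since $(I-P_U)B_*=0$ and $B^{(l)}=B^{(l)}\Pi$,

$$\Delta=P_U\Delta+(I-P_U)\Delta\Pi.$$

In the definition of $\mathcal J$, use the $P$ from (5), $Q=P_U$, $X'=P_U\Delta$ and $X=(I-P_U)\Delta\Pi(P^\dagger)^{1/2}$. The claim follows from $\|\Pi(P^\dagger)^{1/2}\|_{\rm op}\le\sqrt2$. For $l=0$, take $X=0$. ∎

**Lemma C.2.** Suppose Assumption 3 holds and $Y=B_*+S_{0,*}+E$. For every decomposition $E=E_1+E_2$ and every $l\ge1$,

$$\|B^{(l)}-B_*\|_F^2+\|S^{(l)}-S_{0,*}\|_F^2\lesssim2^{-l}\|B_*\|_F^2+\|E\|_{(2s_0)}^2+\|E_1\|_\sharp^2+\alpha\|E_2\|_1.$$

The same bound holds after rank-$r$ truncation of $B^{(l)}$.

*Proof.* Write $\Delta=B^{(l-1)}-B_*$, $\Delta_S=S^{(l)}-S_{0,*}$ and $H=\tilde B-B_*$.

**Step 1: Sparse update.** Optimality gives $\|\Delta_S\|_F^2\le2\langle E-\Delta,\Delta_S\rangle$. Lemma C.1 gives $|\langle\Delta,\Delta_S\rangle|\le\sqrt{8g}\|\Delta\|_F\|\Delta_S\|_F$. Hence

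$$\|\Delta_S\|_F^2\le8\|E\|_{(2s_0)}^2+64g\|\Delta\|_F^2.\tag{18}$$

**Step 2: Penalized update.** Since $B_*$ is feasible,

$$\|H\|_F^2\le2\langle E-\Delta_S,H\rangle+\tfrac1{100}\{\mathcal J(\Delta)-\mathcal J(H-\Delta)\}.$$

We have $2\langle E_2,H\rangle\le4\alpha\|E_2\|_1$. Writing $H=(H-\Delta)+\Delta$, Lemma C.1(i) and Young's inequality give

$$2\langle E_1-\Delta_S,H\rangle\le200\|E_1-\Delta_S\|_\sharp^2+\tfrac1{100}\{\mathcal J(H-\Delta)+\mathcal J(\Delta)\}.$$

By Lemma C.1(iii) and (iv),

$$\|H\|_F^2\le0.04\|\Delta\|_F^2+400\|E_1\|_\sharp^2+1600g\|\Delta_S\|_F^2+4\alpha\|E_2\|_1.\tag{19}$$

**Step 3: Projection.** We have $I-\Pi\preceq2(I-P)$. Since $P_V$ is feasible in the problem defining $P$,

$$\|\tilde B(I-\Pi)\|_F^2\le2\operatorname{tr}\{\tilde B(I-P)\tilde B^\top\}\le2\|\tilde B(I-P_V)\|_F^2\le2\|H\|_F^2.$$

Thus $\|B^{(l)}-B_*\|_F^2\le(1+\sqrt2)^2\|H\|_F^2\le6\|H\|_F^2$.

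**Step 4: Contraction.** Substituting (18) and (19) gives

$$\|B^{(l)}-B_*\|_F^2\le(0.24+614400g^2)\|\Delta\|_F^2+C\{\|E\|_{(2s_0)}^2+\|E_1\|_\sharp^2+\alpha\|E_2\|_1\}.$$

For $g\le1/1600$, the leading coefficient is at most $0.48$. Iterating from $B^{(0)}=0$ bounds the low-rank error, and (18) then bounds the sparse error. Finally, $B_*$ has rank at most $r$, so rank-$r$ truncation at most doubles the distance to it. ∎
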